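\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\bsX}{\boldsymbol{X}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Leb}{\mathrm{Leb}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{A short proof that the Chzhen--Schreuder prediction achieves Demographic Parity and equal group-wise risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a regression problem with features $\bsX \in \bbR^p$, sensitive attribute $S \in \{1,2\}$ and regression function $f^*$.
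Chzhen and Schreuder (2020) built an explicit prediction $\bsx \mapsto f(\bsx)$ which has the same distribution and the same squared risk in both groups.
Their proof goes through the optimality of monotone transport maps and the formula for Wasserstein barycenters.
We obtain both properties from one change of variables, without optimal transport.
The argument needs no moment assumption and gives the stronger conclusion that
\begin{align*}
    \big(f(\bsX),\, |f^*(\bsX) - f(\bsX)|\big) \ \text{ is independent of } S\enspace.
\end{align*}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Demographic Parity is among the most studied group-fairness constraints, first in classification and later in regression \citep{calders2009,agarwal2019}.
When the prediction may use the sensitive attribute, the best regression function under this constraint has a closed form, which comes from a Wasserstein barycenter \citep{chzhen2020bary,legouic2020}.

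The problem is harder when the attribute may not be used.
For two groups, \citet{cs2020} constructed a family of predictions $f_Q$ which ignore the attribute and achieve Demographic Parity, and they showed that one member $f_{Q^*}$ also has equal group-wise risks.
Building on their use of the Jordan decomposition, \citet{divol2024} characterized the risk-optimal prediction under Demographic Parity, and \citet{generali2026} treated relaxations of the constraint.
These later results concern other predictions and also rest on optimal transport.
For the equality of risks of $f_{Q^*}$, the original proof is the only one we know of.

In this note we give a simpler proof of the full result of \citet[Propositions~3.3 and~3.4]{cs2020}.
Their proof works with the laws of the regression function and of the prediction separately, and links them by transport theorems.
We compute the \emph{joint} law instead, which takes one substitution, and both fairness properties can then be read off.

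The tools are classical.
Splitting off the common part of two distributions is the first step of the maximal coupling \citep{lindvall1992}.
The substitution is the inverse transform \citep[see][]{embrechts2013}, which was used to remove sensitive information by \citet{feldman2015} and \citet{johndrow2019}, and to compute group-wise means by \citet[Section~4]{cs2022}.
Our contribution is to show that these two tools suffice.

\paragraph{Organization}
Section~\ref{sec:setup} fixes the definitions.
Section~\ref{sec:main} recalls the family, proves the one lemma that we need and states the results.
Section~\ref{sec:discussion} compares the two proofs and Section~\ref{sec:conclusion} concludes.
The results are deduced from the lemma in Section~\ref{sec:proofs}.

\paragraph{Notation}
The image of a measure $\mu$ under a map $T$ is written $T \sharp \mu$, and $\Leb$ is the Lebesgue measure on $(0,1)$.
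For a cumulative distribution function $F$ and $u \in (0,1)$ we set $F^{-1}(u) = \min\{t \in \bbR : F(t) \geq u\}$.
Integrals of non-negative functions take values in $[0,\infty]$.

\section{Setup and general goal}
\label{sec:setup}

We work with a feature vector $\bsX \in \bbR^p$, an attribute $S \in \{1,2\}$ which takes both values with positive probability, and an integrable target $Y \in \bbR$.
Write $\mu_{\bsX|s}$ for the law of $\bsX$ given $S = s$, and fix a Borel version of $f^*(\bsx) = \Exp[Y \mid \bsX = \bsx]$.
A \emph{prediction} is a Borel function $f : \bbR^p \to \bbR$.
Since $S$ is not among its arguments, it is said to avoid \emph{Disparate Treatment}.

\begin{definition}[Demographic Parity]
A prediction $f$ satisfies \emph{Demographic Parity} (DP) if the law of $f(\bsX)$ given $S = s$ does not depend on $s$.
\end{definition}

\begin{definition}[Equality of Group-Wise Risks]
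A prediction $f$ satisfies \emph{Equality of Group-Wise Risks} (EGWR) if $\Exp[(f^*(\bsX) - f(\bsX))^2 \mid S = s]$ does not depend on $s$.
\end{definition}

Both definitions say that certain expectations of the form
\begin{align*}
    \Exp\big[h\big(f^*(\bsX), f(\bsX)\big) \,\big|\, S = s\big]
\end{align*}
are the same in the two groups.
Our goal is to compute them for all $h$ at once.

\paragraph{Matching ranks: a reminder}
When $S$ is available, \citet[Section~2]{chzhen2020bary} describe the optimal fair rule as follows.
Two individuals who hold the same rank in their respective groups are matched, and both receive a weighted average of their two values of the regression function.
With equal weights this average is the midpoint, so the two individuals also share the same absolute error.
This picture guides our proof, which does not use the optimality of that rule.

\section{The family and its joint laws}
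\label{sec:main}

We first recall the construction of \citet{cs2020}.

\paragraph{Jordan decomposition}
By the Hahn--Jordan theorem, the signed measure $\mu = \mu_{\bsX|1} - \mu_{\bsX|2}$ equals $\mu^+ - \mu^-$, where $\mu^+$ and $\mu^-$ are finite non-negative measures concentrated on disjoint Borel sets $A_+$ and $A_-$.
Fix any such pair of sets.\footnote{\citet{cs2020} write $\supp(\mu^\pm)$ for these sets and take them to be disjoint. Whenever the closed supports are disjoint, they are an admissible choice of $A_\pm$. Our formulation also covers the case where they meet, as happens where two continuous densities cross.}
As $\mu(\bbR^p) = 0$, the measures $\mu^\pm$ have the same mass $m$.
If $m = 0$, then $\mu_{\bsX|1} = \mu_{\bsX|2}$ and every prediction satisfies DP and EGWR, so we assume $m > 0$.
The part common to the two groups is
\begin{align}
    \label{eq:common}
    \nu = \mu_{\bsX|1} - \mu^+ = \mu_{\bsX|2} - \mu^-\enspace.
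\end{align}
It is a non-negative measure, since $\mu^+(B) = \mu(B \cap A_+) \leq \mu_{\bsX|1}(B)$ for every Borel set $B$.

\paragraph{Prediction rules}
Let $F_\pm(t) = \mu^\pm\{f^* \leq t\}/m$.
For a Borel function $Q : [0,1] \to \bbR$, put
\begin{align*}
    f_Q =
    \begin{cases}
        Q \circ F_+ \circ f^* & \text{on } A_+\,,\\
        Q \circ F_- \circ f^* & \text{on } A_-\,,\\
        f^* & \text{elsewhere.}
    \end{cases}
\end{align*}

\begin{assumption}
    \label{ass:cont}
    Neither $f^* \sharp \mu^+$ nor $f^* \sharp \mu^-$ has an atom; that is, $F_+$ and $F_-$ are continuous.
\end{assumption}

The next lemma gives the joint law of $f^*$ and $f_Q$ in each group.

\begin{lemma}
\label{lem:joint}
Under Assumption~\ref{ass:cont}, for all Borel functions $Q : [0,1] \to \bbR$ and $h : \bbR^2 \to [0,\infty)$,
\begin{align}
    \label{eq:joint}
    \Exp\big[h\big(f^*(\bsX), f_Q(\bsX)\big) \,\big|\, S = s\big]
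    = \int h(f^*, f_Q)\, d\nu + m \int_0^1 h\big(F_\pm^{-1}(u), Q(u)\big)\, du\enspace,
\end{align}
with the sign $+$ for $s = 1$ and the sign $-$ for $s = 2$.
\end{lemma}

\begin{proof}
Since $F_\pm^{-1}(u) \leq t$ if and only if $u \leq F_\pm(t)$, we have $\Leb\{F_\pm^{-1} \leq t\} = F_\pm(t)$ for all $t$.
Thus $f^* \sharp \mu^\pm = m\,(F_\pm^{-1} \sharp \Leb)$.
Moreover $F_\pm(F_\pm^{-1}(u)) = u$, because the continuous function $F_\pm$ is at least $u$ at the point $F_\pm^{-1}(u)$ and less than $u$ to its left.
As $\mu^\pm$ is concentrated on $A_\pm$, the substitution $t = F_\pm^{-1}(u)$ gives
\begin{align*}
    \int h(f^*, f_Q)\, d\mu^\pm
    = \int h\big(t, Q(F_\pm(t))\big)\, d(f^* \sharp \mu^\pm)(t)
    = m \int_0^1 h\big(F_\pm^{-1}(u), Q(u)\big)\, du\enspace.
\end{align*}
Add $\int h(f^*, f_Q)\, d\nu$ to both sides and use Eq.~\eqref{eq:common}.
\end{proof}

\paragraph{Fairness of the rules}
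The group enters the right-hand side of Eq.~\eqref{eq:joint} only through $F_\pm^{-1}(u)$, the first argument of $h$.
Demographic Parity does not involve this argument.

\begin{proposition}
\label{prop:DP}
Under Assumption~\ref{ass:cont}, the prediction $f_Q$ satisfies DP for every Borel function $Q : [0,1] \to \bbR$.
\end{proposition}

The risk involves the first argument only through its distance to $Q(u)$, and this distance is the same for both signs when $Q(u)$ is the midpoint.

\begin{proposition}
\label{prop:EGWR}
Let $Q^* = (F_+^{-1} + F_-^{-1})/2$ on $(0,1)$, with arbitrary real values at $0$ and $1$.
Under Assumption~\ref{ass:cont}, the prediction $f_{Q^*}$ satisfies EGWR.
In addition, the pair $\big(f_{Q^*}(\bsX),\, |f^*(\bsX) - f_{Q^*}(\bsX)|\big)$ is independent of $S$.
\end{proposition}

Each proof is a choice of $h$; both are written out in Section~\ref{sec:proofs}.

\section{Discussion and open questions}
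\label{sec:discussion}

\citet{cs2020} prove their two propositions by separate arguments.
For DP they compare distribution functions, inverting first $Q$ and then $F_\pm$.
For EGWR they decompose the overall risk and then take three steps:
\begin{enumerate}
    \item the risk under $\mu^\pm$ is a squared Wasserstein distance, because monotone maps are optimal \citep[Theorem~2.9]{santambrogio2015};
    \item the image of $\mu^\pm$ under $f_{Q^*}$ solves a barycenter problem \citep[Section~6.1]{agueh2011};
    \item this barycenter is equally far from $f^* \sharp \mu^+$ and $f^* \sharp \mu^-$.
\end{enumerate}
The two cited theorems say that certain costs are \emph{minimal}, whereas EGWR only asks that two costs be \emph{equal}.
Our proof neither uses nor reproves them, as it never compares one coupling with another.
After the substitution of Lemma~\ref{lem:joint}, the two risks are integrals of the same function, and the three steps are replaced by the identity $|a - \frac{a+b}{2}| = |b - \frac{a+b}{2}|$.
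The same lemma gives DP, so the separate computation for that property disappears too.

The shorter argument also needs fewer hypotheses.
The original statements assume that $f^* \sharp \mu^\pm$ have finite second moments.
We only add non-negative integrals, so no moment is needed: the two risks are equal in $[0,\infty]$.
The original DP statement also takes $Q$ continuous and non-decreasing on $[0,1]$, while we never invert $Q$ and only need it to be Borel.
This matters for $Q^*$ itself, which jumps if the support of $f^* \sharp \mu^+$ has a gap and is unbounded if that support is unbounded.

Assumption~\ref{ass:cont}, on the other hand, cannot be dropped.
Take $p = 1$, $f^*(x) = x$, $\mu_{\bsX|1} = \delta_0$, $\mu_{\bsX|2}$ uniform on $[1,2]$, and $Q(u) = u$.
Then $f_Q(\bsX)$ equals $1$ in the first group and is uniform on $[0,1]$ in the second.

The objection that \citet{cs2020} raise against their own rule still stands.
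It treats each individual as a member of the group suggested by the features, and equality of group-wise laws does not protect those for whom this guess is wrong.
Our argument also leaves two mathematical questions unanswered.
Which prediction has the smallest risk under DP and EGWR together?
Is there an equally explicit construction for three or more groups, where one Jordan decomposition no longer describes the constraint?

\section{Conclusion}
\label{sec:conclusion}

Once the common part of the two groups is set aside, the pair $(f^*, f_Q)$ is distributed as $(F_\pm^{-1}(U), Q(U))$ with $U$ uniform on $(0,1)$.
The second coordinate does not depend on the sign, which gives Demographic Parity.
For $Q = Q^*$ neither does the distance between the two coordinates, which gives Equality of Group-Wise Risks.

\section{Omitted proofs}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:DP}]
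For a Borel set $B \subset \bbR$, Lemma~\ref{lem:joint} with $h(a,b) = \mathbf{1}_B(b)$ reads
\begin{align*}
    \Prob\big(f_Q(\bsX) \in B \mid S = s\big) = \nu\{f_Q \in B\} + m\, \Leb\{Q \in B\}\enspace.
\end{align*}
The right-hand side does not depend on $s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:EGWR}]
Write $f = f_{Q^*}$ and $D = |F_+^{-1} - F_-^{-1}|/2$, so that $|F_\pm^{-1} - Q^*| = D$ on $(0,1)$ for both signs.
For a Borel function $g : \bbR^2 \to [0,\infty)$, Lemma~\ref{lem:joint} with $h(a,b) = g(b, |a-b|)$ reads
\begin{align*}
    \Exp\big[g\big(f(\bsX), |f^*(\bsX) - f(\bsX)|\big) \,\big|\, S = s\big]
    = \int g(f, |f^* - f|)\, d\nu + m \int_0^1 g\big(Q^*(u), D(u)\big)\, du\enspace.
\end{align*}
The right-hand side does not depend on $s$.
The choice $g(b,r) = r^2$ gives EGWR, and indicator functions give the independence.
\end{proof}

\end{document}
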